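# A SHARP THRESHOLD FOR COMBINING SELF-SCALING WITH DAMPING IN QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-scaling by a constant factor $\tau\le1$ and two-sided Powell damping each preserve the global convergence of the BFGS method on uniformly convex functions. It is shown that, without a safeguard on the modified curvature, their combination can converge to a nonstationary point of a strictly convex quadratic, even with exact line searches. Suppose that damping allows the curvature to grow by at most the factor $1+\sigma_3$, and let $\mu=\sigma_3/(1+\sigma_3)$. For constant parameters $\theta\in[0,1]$ and $\tau\in(0,1]$ with $\theta\tau<1$, the unsafeguarded combined Broyden method with Wolfe steps converges on all uniformly convex $C^2$ functions, in all dimensions, if and only if $\tau\ge(1-\mu)/(1-\theta\mu^2)$. A second example, in two variables and with inexact line searches, shows that an extended condition of Al-Baali and Khalfan on the updating parameter does not ensure convergence even with the safeguard. A corrected condition is given.

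**Key words.** Unconstrained optimization, quasi-Newton updates, self-scaling, Powell damping, global convergence, counterexample.

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction

We consider the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and uniformly convex, with minimizer $x_*$. Starting from a point $x_1$ and a positive definite matrix $B_1$, a quasi-Newton method generates

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k,\qquad g_k=\nabla f(x_k).\tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the steplength satisfies the Wolfe conditions

$$f_k-f_{k+1}\ge-\sigma_0s_k^Tg_k,\qquad y_k^Ts_k\ge-(1-\sigma_1)s_k^Tg_k,\tag{1.3}$$

where $0<\sigma_0<1/2$ and $\sigma_0<\sigma_1<1$. Al-Baali and Khalfan (2009), referred to below as AK, study the combined update

$$B_{k+1}=\tau_k\Big(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\theta_k\widehat w_k\widehat w_k^T\Big)+\frac{\widehat y_k\widehat y_k^T}{\widehat y_k^Ts_k},\tag{1.4}$$

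$$\widehat w_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{\widehat y_k}{\widehat y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).\tag{1.5}$$

Here $\tau_k$ is a scaling factor, and $\theta_k=0$ and $\theta_k=1$ give the BFGS and DFP types of update. We take $\theta_k\ge0$ throughout. The vector $\widehat y_k$ is the damped gradient difference of Powell (1978), in the two-sided form of Al-Baali (2004), which we recall in Section 2 (see also Al-Baali, 2014).

Theorem 3.3 of AK gives R-linear convergence when

$$\theta_k\tau_k\le1-\nu_3,\qquad \nu_4\le\tau_k\le1,\tag{1.6}$$

and the safeguard

$$\widehat y_k^Ts_k\ge\nu_5\,y_k^Ts_k\tag{1.7}$$

is enforced, where the $\nu_i$ are positive constants. It extends results of Powell (1976), Byrd, Nocedal and Yuan (1987) and Al-Baali (1998). We ask how far its hypotheses can be weakened.

The safeguard (1.7) is vacuous for self-scaling alone, and we will see that it is unnecessary for damping alone. It is natural to expect that it can be removed for the combination as well. Our main result is that this is false below an explicit value of the scaling factor and true from that value upwards. For the BFGS update the value is $1/(1+\sigma_3)$, where $\sigma_3$ is the upper damping constant. For instance, with $\sigma_3=9$ and $\tau_k=0.01$, the method can converge to a nonstationary point of a strictly convex quadratic in 75 variables, using exact line searches.

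The closest negative results that we know of are of a different kind. The BFGS counterexamples of Dai (2002), Mascarenhas (2004) and Diao (2026) use nonconvex functions. The DFP counterexample of Liu et al. (2026) is uniformly convex, but it uses inexact line searches and a Hessian that is not Lipschitz continuous. On a strictly convex quadratic with exact line searches, the unmodified versions of both methods terminate finitely.

Section 2 derives a trace identity for the damped update, and Section 3 uses it to prove convergence. Section 4 constructs the main example and obtains the threshold. Section 5 shows that the relaxation of (1.6) used in Theorem 3.4 of AK is not valid as stated. Section 6 concludes the paper.

## 2. The Damped Update

Let

$$\rho_k=\frac{y_k^Ts_k}{s_k^TB_ks_k},\qquad b_k=\frac1{\rho_k},\qquad h_k=\frac{y_k^TB_k^{-1}y_k}{y_k^Ts_k}.$$

For fixed $\sigma_2\in(0,1)$ and $\sigma_3\in(0,\infty]$, the damped difference is

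$$\widehat y_k=\varphi_ky_k+(1-\varphi_k)B_ks_k,\qquad
\varphi_k=\begin{cases}\sigma_2/(1-\rho_k),&\rho_k<1-\sigma_2,\\ \sigma_3/(\rho_k-1),&\rho_k>1+\sigma_3,\\ 1,&\text{otherwise.}\end{cases}\tag{2.1}$$

Thus $\widehat\rho_k=\widehat y_k^Ts_k/s_k^TB_ks_k$ is the point of $[1-\sigma_2,1+\sigma_3]$ nearest to $\rho_k$. Powell's choice is $\sigma_2=0.8$, $\sigma_3=\infty$.

Put $\mu_k=\varphi_k\rho_k/\widehat\rho_k\in(0,1]$, so that $1-\mu_k=(1-\varphi_k)/\widehat\rho_k$. Then

$$\frac{\widehat y_k}{\widehat y_k^Ts_k}=\mu_k\frac{y_k}{y_k^Ts_k}+(1-\mu_k)\frac{B_ks_k}{s_k^TB_ks_k},\qquad \widehat w_k=\mu_kw_k,\tag{2.2}$$

where $w_k$ is (1.5) with $y_k$ in place of $\widehat y_k$. We write

$$\varepsilon=\frac1{1+\sigma_3},\qquad\mu=1-\varepsilon .$$

The second case of (2.1) occurs when $b_k<\varepsilon$, and then $\mu_k=\mu/(1-b_k)$. Our results are expressed through the coefficients

$$\kappa_k=\theta_k\tau_k\mu_k^2+(1-\varphi_k)(1-\mu_k),\qquad \bar\kappa_k=\theta_k\tau_k\mu^2+\varepsilon.\tag{2.3}$$

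For finite $\sigma_3$, the second is the limit of the first as $b_k\to0$. Where no confusion can arise, we omit the index $k$ and write $+$ for $k+1$. We never omit it from $\mu_k$.

**Lemma 2.1.** *Let $T=\operatorname{trace}(B)$ and $Q=\|Bs\|^2/s^TBs$. Update (1.4) with (2.1) and $\theta\ge0$ satisfies*

$$T_+=\tau(T-Q)+\kappa Q+\varphi\frac{\|y\|^2}{y^Ts}+(\kappa-1+\varphi)(\|w\|^2-Q),\tag{2.4}$$

$$\det B_+\ge\tau^{n-1}\widehat\rho\,\det B.\tag{2.5}$$

*Proof.* Taking the outer product of the first equation in (2.2) with itself gives

$$\frac{\widehat y\widehat y^T}{\widehat y^Ts}=\varphi\frac{yy^T}{y^Ts}+(1-\varphi)\frac{Bss^TB}{s^TBs}-\mu_k(1-\varphi)ww^T .$$

Since $\theta\tau\mu_k^2-\mu_k(1-\varphi)=\kappa-1+\varphi$, taking traces in (1.4) yields (2.4). For $\theta=0$, (2.5) is an equality, by the determinant formula for the BFGS update of $\tau B$. The term in $\theta$ is positive semidefinite. ∎

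## 3. Convergence of the Combined Methods

In the rest of the paper, the *combined method* is iteration (1.2)–(1.4) with $\widehat y_k$ given by (2.1). The safeguard (1.7) is not part of its definition. The method is invariant under affine changes of the variables.

**Theorem 3.1.** *Let $f$ be twice continuously differentiable and uniformly convex. Suppose that, for some $\nu\in(0,1)$ and all $k$,*

$$\theta_k\ge0,\qquad\nu_4\le\tau_k\le1,\qquad\kappa_k\le1-\nu .\tag{3.1}$$

*Suppose also that either* (a) *condition (1.7) holds for all $k$, or* (b) *$\sigma_3<\infty$ and, for all $k$,*

$$\max(\tau_k,\bar\kappa_k)^n\le(1-\nu)(1+\sigma_3)\tau_k^{n-1}.\tag{3.2}$$

*Then the combined method terminates at $x_*$ or converges to it R-linearly.*

*Proof.* We use the trace and determinant technique of Powell (1976) and Byrd, Nocedal and Yuan (1987). Choose variables in which $\nabla^2f(x_*)=I$, and let $mI\preceq\nabla^2f\preceq MI$ on the initial level set. The letter $C$ denotes constants independent of $k$.

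Let $c_k$ be the cosine of the angle between $s_k$ and $-g_k$. Conditions (1.3) give

$$f_{k+1}-f_*\le\big(1-2\sigma_0(1-\sigma_1)(m/M)c_k^2\big)(f_k-f_*).\tag{3.3}$$

It is therefore enough to prove that $\liminf_K K^{-1}\sum_{k\le K}c_k^2>0$.

Put $\beta=s^TBs/\|s\|^2=Qc^2$. We have $\beta/M\le b\le\beta/m$, $\|y\|^2/y^Ts\le M$ and $\|Bs\|/\|s\|=Qc$. Hence

$$\|w\|^2-Q=b\frac{\|y\|^2}{y^Ts}-2\frac{y^TBs}{y^Ts}\quad\text{satisfies}\quad\big|\|w\|^2-Q\big|\le CQc .\tag{3.4}$$

Also $|\kappa-1+\varphi|\le1$.

We first show that, for large $k$,

$$T_+\le T+2M-\tfrac12\min(\nu,\sigma_2)\,Q.\tag{3.5}$$

If $x_k\not\to x_*$, then $c_k\to0$ by (3.3), and (3.5) follows from (2.4) and (3.4). If $x_k\to x_*$, then $y=s+o(\|s\|)$, so $\|w\|^2-Q=-\beta+o(Q)$ and

$$T_+\le T+M-(1-\kappa)(Q-\beta)-\varphi\beta+o(Q).$$

By (2.1), either $\varphi\ge\sigma_2$ or $b<1$. In both cases $\varphi\beta\ge\sigma_2\beta-M$, and (3.5) follows again.

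Summing (3.5) gives $T_{K+1}=O(K)$ and $\sum_{k\le K}Q_k=O(K)$. Suppose now that $\sum_{k\le K}c_k^2=o(K)$ along an infinite sequence of values of $K$. Along that sequence, Cauchy's inequality and $b\le Qc^2/m$ give

$$\sum_{k\le K}\big(c_k+\sqrt{b_k}\,\big)=o(K).\tag{3.6}$$

In case (a) we have $\widehat\rho\ge\nu_5/b$. By (2.5) and the arithmetic-geometric mean inequality,

$$\det B_{K+1}\ge\det B_1\,(\nu_4^{n-1}\nu_5)^K\Big(\frac1K\sum_{k\le K}\sqrt{b_k}\Big)^{-2K}.$$

With (3.6), this contradicts $T_{K+1}=O(K)$.

In case (b) we have $\varphi\le\widehat\rho\,b\le CQc^2$. Moreover,

$$\kappa\le\bar\kappa+C\sqrt b,\qquad \ln\widehat\rho\ge\ln(1+\sigma_3)-C\sqrt b .$$

For $b\ge\varepsilon$ these follow from $\kappa\le1$ and $\widehat\rho\ge1-\sigma_2$. For $b<\varepsilon$ they follow from $\mu_k=\mu/(1-b)$, $\theta\tau\mu_k^2\le1$ and $\widehat\rho=1+\sigma_3$. Since $Q\le T$, equation (2.4) now gives

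$$T_+\le\big(\max(\tau,\bar\kappa)+C(c+\sqrt b\,)\big)T.$$

By (2.5) and (3.2), the nonnegative quantity $\psi=\ln(T^n/\det B)$ satisfies

$$\psi_+\le\psi+\ln(1-\nu)+C(c+\sqrt b\,).$$

Summing this inequality contradicts (3.6). ∎

Condition (1.6) implies the bound on $\kappa_k$ in (3.1). Indeed, it gives $\kappa_k\le1-\nu_3\max(\varphi_k,\mu_k)$, and $\max(\varphi_k,\mu_k)\ge\min(\sigma_2,\mu)$. Thus case (a) contains Theorem 3.3 of AK for the damping (2.1) and $\theta_k\ge0$.

If $\bar\kappa_k\le\tau_k$, then (3.2) holds in every dimension, with any $\nu\le\mu$. If $\sigma_3=\infty$, then (1.7) holds automatically. This proves the following.

**Corollary 3.2.** *Under (1.6) and $\theta_k\ge0$, the conclusion of Theorem 3.1 holds without the safeguard (1.7) if*

$$\tau_k(1-\theta_k\mu^2)\ge1-\mu\qquad\text{for all }k.\tag{3.7}$$

In particular, (3.7) holds when $\tau_k=1$ and $\theta_k\le1$, so damping alone needs no safeguard.

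## 4. Failure with Exact Line Searches

In this section $\sigma_3<\infty$, and $\theta_k=\theta\ge0$ and $\tau_k=\tau>0$ are constant. We write $\bar\kappa=\theta\tau\mu^2+\varepsilon$ and assume that

$$\tau<\bar\kappa<1,\qquad\theta\mu^3<1.\tag{4.1}$$

The inequality $\tau<\bar\kappa$ is the negation of (3.7). Let $\gamma_*$ be the positive root of

$$\tau\gamma^2+(1-\bar\kappa)\gamma=1,\qquad\text{that is,}\qquad \mu\gamma+\tau\gamma(\gamma-\theta\mu^2)=1.\tag{4.2}$$

Evaluating the left side at $1$, $\theta\mu^2$ and $\bar\kappa/\tau$ shows that $\max(1,\theta\mu^2)<\gamma_*<\bar\kappa/\tau$. Hence the condition

$$\tau\varepsilon\,\gamma_*^{\,n-1}(\gamma_*-\theta\mu^2)>1\tag{4.3}$$

holds for all large $n$.

**Theorem 4.1.** *Suppose that (4.1) and (4.3) hold, and let $\delta\in(0,1)$. There are a strictly convex quadratic $f$ on $R^n$ and a point $x_1\ne x_*$ for which the combined method, with $B_1=I$ and exact line searches, converges to a point $x_\infty$ with*

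$$f(x_\infty)-f_*\ge(1-\delta)(f(x_1)-f_*).$$

*Along this sequence $b_k\to0$, and $b_kh_k$ is bounded.*

Exact steps on a quadratic satisfy (1.3) and the strong Wolfe conditions for all admissible $\sigma_0$ and $\sigma_1$. By invariance we may take $f=\frac12\|x\|^2$ and choose $B_1$ freely. We put $N=n-1$, noting that (4.3) forces $N\ge1$.

In the example all eigenvalues of $B_k$ tend to zero, but one of them does so more slowly than the rest, and the search directions become orthogonal to the gradient. We first write the method as a recurrence on spectral data. We then find a fixed point that represents this limiting behaviour, and finally an actual run that approaches it.

We represent the current matrix as

$$B=\bar B+(r-1)\frac{xx^T}{x^T\bar B^{-1}x},\qquad\bar B\succ0,\quad r>0.\tag{4.4}$$

The unit vector $u$ along $\bar B^{-1}x$ spans the search line. Put $\bar b=u^T\bar Bu$ and $H=\bar b\,\bar B^{-1}$. Let $z_0,\dots,z_N$ be the eigenvalues of $H$, let $u_j$ be the components of $u$ in an orthonormal eigenbasis, and put $\omega_j=u_j^2/z_j$. Then

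$$\sum_j\omega_j=\sum_jz_j\omega_j=1.\tag{4.5}$$

We call $\Sigma=(z,\omega,r,\bar b)$ the *state*, and associate with it

$$e=1-\frac{\mu}{1-r\bar b},\qquad\lambda=\frac{\tau\varepsilon}{r},\qquad\ell(z)=(1-e^2)z+e^2-\lambda,$$

$$F(z)=\sum_j\frac{z_j\omega_j}{z-z_j},\qquad\Phi(z)=F(z)+\frac{e^2}{\ell(z)}.$$

**Lemma 4.2.** *Suppose that $r\bar b<\varepsilon$ and that $\Phi$ has $n$ simple zeros $\zeta_0,\dots,\zeta_N$. Define*

$$W_j=-\frac{e^2(\zeta_j-\lambda)^2}{\ell(\zeta_j)^2\,\zeta_j\Phi'(\zeta_j)},\qquad S=\sum_jW_j,\qquad q=\frac1S\sum_j\zeta_jW_j .\tag{4.6}$$

*After one iteration with an exact line search, $B_+$ has the form (4.4), with state*

$$z_j^+=\frac{\zeta_j}q,\qquad\omega_j^+=\frac{W_j}S,\qquad r_+=1+\frac{\theta(1-e)^2rS}{e^2},\qquad\bar b_+=\frac{\tau\bar b}q .\tag{4.7}$$

*Moreover, $b=r\bar b$ and $bh-1=rS/e^2$.*

*Proof.* By (4.4), $Bu=r\bar Bu$ and $B-Buu^TB/b=\bar B-\bar Buu^T\bar B/\bar b$. In particular $b=r\bar b<\varepsilon$, so $\widehat\rho=1/\varepsilon$ and $1-\mu_k=e$.

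Use an orthonormal basis that begins with $u$. Since $u^TH^{-1}u=1$, we can write

$$H=\begin{pmatrix}1+t^TAt&v^T\\v&A\end{pmatrix},\qquad H^{-1}=\binom1t\binom1t^T+\begin{pmatrix}0&0\\0&A^{-1}\end{pmatrix},\qquad t=-A^{-1}v.$$

Then $x$ is parallel to $(1,t)$, the new point $x_+$ is parallel to $(0,t)$, and $w=\pm\sqrt b\,(0,t)$. Inverting $B$ in the same way gives $bh-1=r\,t^TAt$.

By (2.2), $\widehat y\widehat y^T/\widehat y^Ts=(b/\varepsilon)(1,et)(1,et)^T$. Let $\bar B_+$ be (1.4) without the term in $\theta$. It follows that

$$\bar B_+=\tau\bar b\,\widetilde H^{-1},\qquad\widetilde H=\begin{pmatrix}\lambda+e^2t^TAt&ev^T\\ev&A\end{pmatrix}.$$

The omitted term is $\tau\theta\mu_k^2b\,(0,t)(0,t)^T$. Hence $B_+$ has the form (4.4), with $r_+=1+\theta\mu_k^2r\,t^TAt$. Also

$$\widetilde H\,(0,t)=-e^{-1}(\widetilde H-\lambda I)u,\tag{4.8}$$

so $u_+$ is parallel to $(\widetilde H-\lambda I)u$.

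We have $F(z)=u^T(zI-H)^{-1}u$. Put $\widetilde F(z)=u^T(zI-\widetilde H)^{-1}u$. Comparing the two Schur complements gives $1/\widetilde F=\ell+e^2/F$, that is,

$$\widetilde F=\frac{F}{\ell\,\Phi}.$$

Therefore the $\zeta_j$ are the eigenvalues of $\widetilde H$. The squared components of $u$ in its eigenbasis are the residues $-e^2/(\ell(\zeta_j)^2\Phi'(\zeta_j))$, and those of $(\widetilde H-\lambda I)u$ are $\zeta_jW_j$.

It follows that $u_+^T\widetilde H^{-1}u_+=1/q$, and from (4.8) that $S=e^2t^TAt$. Thus $\bar b_+=\tau\bar b/q$ and $H_+=\widetilde H/q$, which gives (4.7). ∎

The eigenvalues at the fixed point will solve the following system. Its proof uses the convex potential argument that Yang and Yang (1969) introduced for Bethe equations.

**Lemma 4.3.** *Let $0<q<1$, $\lambda>0$ and $a>0$. The equations*

$$(qz_j-\lambda)^2\,\frac{z_j+a}{qz_j+a}\prod_{i\ne j}\frac{qz_j-z_i}{z_j-qz_i}=\lambda,\qquad j=1,\dots,N,\tag{4.9}$$

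*where $i$ also ranges over $1,\dots,N$, have a unique solution with $z_{j+1}<qz_j$ and $qz_N>\lambda$. It depends continuously on $(q,\lambda,a)$.*

*Proof.* In the variables $\xi_j=\ln z_j$, the inequalities define an open convex polyhedron. On it, (4.9) says that the gradient of

$$Y(\xi)=\sum_jU(\xi_j)+\sum_{j<i}V(\xi_j-\xi_i)$$

vanishes, where

$$U'(\ln z)=\ln\frac{(qz-\lambda)^2(z+a)}{\lambda(qz+a)},\qquad V'(\ln z)=\ln\frac{qz-1}{z-q}.$$

Both $U''$ and $V''$ are positive, so the Hessian of $Y$ is positive definite.

The singularities of $U'$ and $V'$ are logarithmic, so $Y$ extends continuously to the closed polyhedron. It is coercive there, because the $\xi_j$ are bounded below, $U$ grows quadratically, and $V$ decreases at most linearly. At any boundary point, the derivative of $Y$ towards an interior point is $-\infty$. Hence the minimizer is interior, and it is the only stationary point. Continuity follows from the implicit function theorem. ∎

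**Lemma 4.4.** *Suppose that (4.1) and (4.3) hold. The map (4.7) extends smoothly, on the manifold (4.5), to a neighbourhood of a fixed point $\Sigma_*$ at which*

$$z_0=\bar b=0,\qquad z_1>\dots>z_N>0,\qquad r>0,\qquad\omega_j>0\ \ (0\le j\le N).$$

*The ratios $z_0^+/z_0$ and $\bar b_+/\bar b$ also extend smoothly, and their values at $\Sigma_*$ lie in $(0,1)$.*

*Proof.* **Step 1: a one-parameter family.** For $\theta\mu^2<\gamma\le\bar\kappa/\tau$, put

$$\lambda=\tau\varepsilon(1-\theta\mu^2/\gamma),\qquad q=(\gamma\lambda)^{1/N}.$$

On this interval $q^N$ increases from $0$ to $\varepsilon^2$. Condition (4.3) says that $\gamma q>1$ at $\gamma=\gamma_*$. So there is $\gamma_0<\gamma_*$ at which $\gamma q=1$, and $\gamma_0>1$ because $q<1$.

For $\gamma\in[\gamma_0,\bar\kappa/\tau]$ we have $\lambda<q^N\le\varepsilon^2$. Let $z_1,\dots,z_N$ solve (4.9) with $a=(\varepsilon^2-\lambda)/(1-\varepsilon^2)$, and define

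$$X(z)=\prod_{j=1}^N\frac{z-qz_j}{z-z_j},\qquad\Xi=X(-a)\in(q^N,1).$$

Consider the partial fraction expansions

$$E(z)=\frac{X(z)-\Xi}{(1-\Xi)(z+a)}=\sum_{j=1}^N\frac{p_j}{z-z_j},\qquad\widetilde E(z)=\frac{E(z)}{X(z)}=\sum_{j=1}^N\frac{\widetilde p_j}{z-qz_j}.$$

The residues are

$$p_j=\frac{(1-q)z_j}{(1-\Xi)(z_j+a)}\prod_{i\ne j}\frac{z_j-qz_i}{z_j-z_i},\qquad
\widetilde p_j=\frac{\Xi\,q^{1-N}(1-q)z_j}{(1-\Xi)(qz_j+a)}\prod_{i\ne j}\frac{qz_j-z_i}{z_j-z_i}.$$

They are positive. Each family sums to 1, by the behaviour of $E$ and $\widetilde E$ at infinity. Equations (4.9) become

$$(qz_j-\lambda)^2\,\widetilde p_j=\frac{\Xi q}{\gamma}\,p_j .\tag{4.10}$$

**Step 2: $\Xi=\varepsilon^2$ for some $\gamma\in(\gamma_0,\bar\kappa/\tau)$.** At $\gamma=\bar\kappa/\tau$ we have $\Xi>q^N=\varepsilon^2$. By continuity it suffices to show that $\Xi<\varepsilon^2$ at $\gamma=\gamma_0$.

For $l=1,2$, put $m_l=\sum_jp_jz_j^{-l}$ and $\widetilde m_l=\sum_j\widetilde p_j(qz_j)^{-l}$. Evaluating $E$ and $\widetilde E$ at $0$, and using $qz_j>\lambda$, gives

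$$m_1=\frac{\Xi-\gamma\lambda}{(1-\Xi)a},\qquad\frac{m_1}\gamma=\lambda\widetilde m_1<1 .\tag{4.11}$$

Differentiating the identity $1/\widetilde E=\Xi/E+(1-\Xi)(z+a)$ at $0$ gives

$$\lambda^2\widetilde m_2=\gamma^{-2}\big(m_1^2+\Xi(m_2-m_1^2)\big).$$

Now divide (4.10) by $(qz_j)^2$ and sum over $j$. Since $\gamma q=1$, the result is $1-2\lambda\widetilde m_1+\lambda^2\widetilde m_2=\Xi m_2$. Therefore

$$(1-m_1/\gamma)^2=\Xi m_1^2+\Xi(1-\gamma^{-2})(m_2-m_1^2)\ge\Xi m_1^2,$$

because $\gamma>1$ and $m_2\ge m_1^2$. By (4.11) we may take square roots, obtaining $m_1(1+\gamma\sqrt\Xi)\le\gamma$.

If $\Xi\ge\varepsilon^2$, this inequality and (4.11) imply

$$(\varepsilon^2-\gamma\lambda)(1+\gamma\varepsilon)\le\gamma(\varepsilon^2-\lambda).$$

This simplifies to $1\le\mu\gamma+\tau\gamma(\gamma-\theta\mu^2)$, which contradicts $\gamma_0<\gamma_*$.

**Step 3: the fixed point.** Fix the value of $\gamma$ found in Step 2, and define $\Sigma_*$ by

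$$z_0=\bar b=0,\qquad r=\frac{\gamma}{\gamma-\theta\mu^2},\qquad\omega_j=\frac{p_j}{z_j}\ \ (j\ge1),\qquad\omega_0=1-m_1=\frac{(\gamma-1)\lambda}{\varepsilon^2-\lambda}.$$

This state satisfies (4.5), and all $\omega_j$ are positive. It has $e=\varepsilon$, $\lambda=\tau\varepsilon/r$, $\ell(z)=(1-\varepsilon^2)(z+a)$, $F=E$ and $\Phi=X/\ell$.

For $j\ge1$, the zeros $\zeta_j=qz_j$ of $\Phi$ are simple, so $\zeta_j$ and $W_j$ are smooth near $\Sigma_*$. At $\Sigma_*$ we have $F/(\ell\Phi)=\widetilde E$, and (4.10) gives $W_j=\varepsilon^2\omega_j/\gamma$.

For the remaining zero, write $\Phi=\Phi_0+z_0\omega_0/(z-z_0)$. At $\Sigma_*$ we have $\Phi_0(0)=\gamma\lambda/\ell(0)\ne0$. By the implicit function theorem, the equations

$$\zeta_0=z_0\chi,\qquad\chi=1-\omega_0/\Phi_0(\zeta_0)$$

define smooth functions $\zeta_0$ and $\chi$ near $\Sigma_*$, with $\chi=1/\gamma$ at $\Sigma_*$. When $z_0\ne0$, the point $\zeta_0$ is a zero of $\Phi$, and

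$$-\zeta_0\Phi'(\zeta_0)=\chi\,\Phi_0(\zeta_0)^2/\omega_0-\zeta_0\Phi_0'(\zeta_0).$$

The right side is smooth and equals $\gamma\lambda^2/(\ell(0)^2\omega_0)$ at $\Sigma_*$. So this zero is simple, and $W_0$ extends smoothly with the value $\varepsilon^2\omega_0/\gamma$.

Thus $S=\varepsilon^2/\gamma$ at $\Sigma_*$, the number $q$ in (4.6) is the $q$ of Step 1, and (4.7) returns $\Sigma_*$. Finally, since $\gamma_0<\gamma<\bar\kappa/\tau$, the two ratios at $\Sigma_*$ are

$$\frac{z_0^+}{z_0}=\frac1{\gamma q}<1,\qquad\frac{\bar b_+}{\bar b}=\frac\tau q<\tau\gamma<\bar\kappa<1.\qquad∎$$

*Proof of Theorem 4.1.* Solve (4.5) for $\omega_0$ and $\omega_1$, and use the other components of $\Delta=\Sigma-\Sigma_*$ as coordinates. The map (4.7) becomes $\Delta_+=J\Delta+R(\Delta)$, where $R$ is smooth and vanishes to second order at $0$.

Let $P_s$ and $P_c$ be the spectral projections of $J$ for the eigenvalues of modulus $<1$ and $\ge1$, respectively. By Lemma 4.4, the coordinates $z_0$ and $\bar b$ are independent left eigenvectors of $J$ with eigenvalues in $(0,1)$. They therefore vanish on the range of $P_c$. Consequently there is a vector $d$ in the range of $P_s$ on which both equal 1.

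We apply Perron's construction of the stable manifold. Choose $\varrho<1$ larger than the spectral radius of $JP_s$. For small $\eta>0$, consider the equations

$$\Delta_k=\eta J^{k-1}d+\sum_{i=1}^{k-1}J^{k-1-i}P_sR(\Delta_i)-\sum_{i\ge k}J^{k-1-i}P_cR(\Delta_i),\qquad k\ge1,$$

where negative powers of $J$ act on the range of $P_c$ and grow at most polynomially. In the norm $\sup_k\varrho^{-k}\|\Delta_k\|$, the right side is a contraction on a ball of radius $O(\eta)$. Its fixed point is an orbit of (4.7), with $\|\Delta_k\|=O(\eta\varrho^k)$ and $\Delta_1=\eta d+O(\eta^2)$.

For small $\eta$, the coordinates $z_0$ and $\bar b$ are positive at $k=1$, and they stay positive by Lemma 4.4. All $\omega_j$ are positive, and $r\bar b<\varepsilon$, along the whole orbit. Realize the first state by

$$H=\operatorname{diag}(z_j),\qquad u_j=\sqrt{z_j\omega_j},\qquad\bar B_1=\bar bH^{-1},\qquad x_1=H^{-1}u,$$

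and define $B_1$ by (4.4). By Lemma 4.2, the combined method follows this orbit. In particular $b_k\to0$, and $b_kh_k$ is bounded.

Since $x$ is parallel to $H^{-1}u$ and $u^TH^{-1}u=1$, the cosine $c_k$ satisfies

$$c_k^2=\|H^{-1}u\|^{-2}=\Big(\sum_j\omega_j/z_j\Big)^{-1}\le z_0/\omega_0=O(\eta\varrho^k).$$

Exact line searches give $\|s_k\|=c_k\|x_k\|$ and $f_{k+1}=(1-c_k^2)f_k$. Hence $x_k$ converges, and $f(x_\infty)\ge(1-O(\eta))f(x_1)$. It remains to take $\eta$ small and to change variables so that $B_1=I$. ∎

For $\theta\in[0,1]$ and $\tau\in(0,1]$, the inequalities $\bar\kappa<1$ and $\theta\mu^3<1$ always hold. Corollary 3.2 and Theorem 4.1 therefore give the exact threshold.

**Corollary 4.5.** *Let $\sigma_3<\infty$, and let $\theta\in[0,1]$ and $\tau\in(0,1]$ be constants with $\theta\tau<1$. For any Wolfe constants, every run of the combined method on every uniformly convex $C^2$ function, in every dimension, converges to the minimizer if and only if*

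$$\tau\ge\frac{1-\mu}{1-\theta\mu^2}.$$

For $\sigma_3=9$, the threshold is $1/10$ for the BFGS update and $10/19$ for the DFP update.

For the BFGS update with $\tau<\varepsilon$, we also obtain the order of the dimension needed for failure. Theorem 3.1 gives convergence if $(\varepsilon/\tau)^n<1/(\tau\varepsilon)$, and Theorem 4.1 gives failure if $\gamma_*^n>1/(\tau\varepsilon)$. As $\tau\uparrow\varepsilon$, we have $\gamma_*-1\sim(\varepsilon-\tau)/(1+\varepsilon)$. Thus, for fixed $\sigma_3$, the least dimension in which failure occurs has exact order $1/(\varepsilon-\tau)$. For $\sigma_3=9$ and $\tau=0.01$ we find $\gamma_*=1.0977\ldots$, and (4.3) holds for $n\ge75$.

The failure is not confined to prescribed scaling factors. When $\rho_k>1$, the adaptive rule (3.17) of AK is

$$\tau_k=1\big/\max\big([1+\theta(b_kh_k-1)]^{1/(n-1)},\ \theta\big).\tag{4.12}$$

**Corollary 4.6.** *Let $\sigma_3<\infty$ and $(1-\mu+\mu^2)^{-1}<\theta<\mu^{-3}$. For all large $n$, the combined method with $\theta_k=\theta$, rule (4.12) and exact line searches converges, from a suitable starting point, to a nonstationary point of some strictly convex quadratic on $R^n$.*

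*Proof.* With $\tau=1/\theta$ we have $\bar\kappa=1-\mu+\mu^2$, so (4.1) holds. Take an example from Theorem 4.1, and add separable variables that start at their optimal values. This leaves $b_k$ and $h_k$ unchanged. Since $\theta>1$ and $b_kh_k$ is bounded, (4.12) gives $\tau_k=1/\theta$ for all $k$ once $n$ is large enough. ∎

For $\sigma_3=9$, this covers $1.1\le\theta\le1.37$.

In all these examples $\widehat y_k^Ts_k/y_k^Ts_k=(1+\sigma_3)b_k\to0$. They do not contradict Theorem 3.3 of AK, but show that its safeguard cannot be omitted. Nor do they apply to the implementation in AK, which tests (1.7) and enlarges $\sigma_3$ when the steplength is small.

## 5. The Extended Condition on the Updating Parameter

We now retain the safeguard and turn to the first inequality in (1.6). In their condition (3.12) and Theorem 3.4, AK replace it by

$$\theta_k\tau_k\mu_k^2\le1-\nu_3 .\tag{5.1}$$

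This bounds only the first term of $\kappa_k$ in (2.3). The second term is at most $\max(1-\sigma_2,\varepsilon)$. Hence Theorem 3.1(a) shows that (5.1) gives R-linear convergence if $\nu_3>\max(1-\sigma_2,\varepsilon)$. The next result shows that the constant $1-\sigma_2$ cannot be reduced.

**Theorem 5.1.** *Let $0<\nu_3<1-\sigma_2$, and fix any $\sigma_3$ and any Wolfe constants. There are a constant $\theta>0$ and a run of the combined method on $f=\frac12\|x\|^2$ in $R^2$, with $\tau_k=1$ and $\theta_k=\theta$, that converges to a nonzero point. At every iteration (5.1) and (1.7) hold, the unit steplength violates (1.3), and the step taken satisfies the strong Wolfe conditions.*

*Proof.* We keep $b_k$ equal to a large constant $b$. Then $\widehat\rho=1-\sigma_2$, so (1.7) holds with $\nu_5=1$. The numbers

$$\varphi=\frac{\sigma_2b}{b-1},\qquad e=1-\mu_k=\frac{1-\varphi}{1-\sigma_2}$$

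are constant. For a constant $\kappa>1$, put $\phi=\kappa-(1-\varphi)e$ and $\theta=\phi/\mu_k^2$. As $b\to\infty$ and $\kappa\to1$, we have $e\to1$ and $\phi\to\sigma_2<1-\nu_3$. So (5.1) holds near this limit.

In an orthonormal basis whose first vector spans the search line, write

$$B=b\,(1,t)(1,t)^T+\operatorname{diag}(0,D),\qquad P=bt^2,\qquad\xi=D/P.$$

Up to a common factor, $x=(1,t)$ and $x_+=(\sigma,t)$, where $\sigma=1-\alpha/b$. The strong Wolfe conditions hold if $|\sigma|\le\min(\sigma_1,1-2\sigma_0)$. The unit step has $\sigma=1-1/b$, which exceeds $\sigma_1$ for large $b$.

By (2.2),

$$B_+=(1-\sigma_2)b\,(1,et)(1,et)^T+\operatorname{diag}(0,D+\phi P).$$

Put $\pi=(1-\sigma_2)/(\xi+\phi)$. Computing $b_+=x_+^TB_+^{-1}x_+/\|B_+^{-1}x_+\|^2$ gives

$$\frac{b_+}b=\frac{(1-\sigma_2)\big(\sigma^2+\pi(1-e\sigma)^2\big)}{\big(\sigma-e\pi(1-e\sigma)\big)^2+\pi^2(1-e\sigma)^2t^{-2}} .$$

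At the limit point

$$(b^{-1},\,t^{-2},\,\kappa,\,\xi)=(0,\,0,\,1,\,1-\sigma_2)\tag{5.2}$$

and $\sigma=0$, this ratio equals 1 and its derivative in $\sigma$ is $2/\pi\ne0$. By the implicit function theorem, for all data near (5.2) there is a strong Wolfe step with $b_+=b$. We take this step.

Comparing the determinants and traces of the two representations of $B_+$, we obtain

$$D_+=(1-\sigma_2)(D+\phi P),\qquad P_++D_+=P+D+(\kappa-1-\sigma_2t^{-2})P.\tag{5.3}$$

Hence

$$\xi_+=\frac{(1-\sigma_2)(\xi+\phi)}{\sigma_2\xi+\kappa-(1-\sigma_2)\phi-\sigma_2t^{-2}}.$$

At (5.2), this map of $\xi$ has the fixed point $1-\sigma_2$, with derivative $(1-\sigma_2)^2<1$. So a small closed interval $\mathcal I\subset(0,1)$ around $1-\sigma_2$ is mapped into itself whenever $b^{-1}$, $\kappa-1$ and $t^{-2}$ are small enough.

Fix such $b$ and $\kappa>1$, and start with $\xi\in\mathcal I$ and $P+D$ large. While $\xi\in\mathcal I$ we have $bt^2=P\ge(P+D)/2$. By (5.3) and induction, $t^{-2}$ stays small, $\xi$ stays in $\mathcal I$, and $P+D$ grows by at least the factor $1+(\kappa-1)/4$ at each iteration. Thus $c_k^2=1/(1+t_k^2)$ tends to zero geometrically. Since

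$$\|s_k\|=(1-\sigma)c_k\|x_k\|,\qquad f_{k+1}=\big(1-(1-\sigma^2)c_k^2\big)f_k,$$

the iterates converge to a nonzero point. ∎

The remaining hypotheses of Theorem 3.4 of AK hold in this example, because $\tau_k=1$, $\theta_k\mu_k^2$ is a positive constant, and the unit step may be tried first. That theorem therefore needs an additional assumption. Requiring $\kappa_k\le1-\nu$ restores global convergence for $\theta_k\ge0$. In the example $\kappa_k$ is a constant that can be taken arbitrarily close to 1, so the bound 1 cannot be raised.

## 6. Conclusion

We have identified two limits to the convergence theory of the combined methods. For constant parameters in the convex class satisfying (1.6), the curvature safeguard can be removed in all dimensions exactly when $\tau(1-\theta\mu^2)\ge1-\mu$. Otherwise the method can fail on a quadratic with exact line searches, although the scaling alone and the damping alone are both convergent. With the safeguard, damping permits larger updating parameters, but the quantity that must be controlled is $\kappa_k$ and not $\theta_k\tau_k\mu_k^2$.

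The starting data in our examples are specially constructed, and we do not claim that failure is typical. It remains open whether it occurs on an open set of starting data with exact line searches, and whether the restriction $\theta\mu^3<1$ in Theorem 4.1 can be removed.
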